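\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Learning from Adaptively Logged\\ Implicit Exploration Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to learn from $T$ rounds of contextual bandit data when the logging policies are unrecorded, possibly deterministic, and chosen in response to earlier outcomes. The learner knows only a class $\Pi$ from which they come, and nothing is assumed about the rewards beyond boundedness. Against every policy in a class $\cH$ whose actions the logger takes with time-averaged probability at least $\tau$, our method has regret
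\[
O\left(\frac1\tau\sqrt{\frac{\ln|\Pi|}{T}}+\sqrt{\frac{\ln|\cH|}{\tau T}}\right),
\]
with one further term if $\Pi$ is misspecified. For $|\Pi|\ge T^2$ we prove that all three terms are minimax optimal up to a universal constant, even against loggers that do not adapt.

The result strengthens the main theorem of Strehl, Langford and Kakade (2010) and answers their question about loggers that depend on both the input and the history. It gives a square-root rate on logs whose average logging policy can be estimated only at a fourth-root rate.
\end{abstract}

\section{The Problem}
\label{s:problem}

A system that selects ads or articles is usually retrained on its own traffic. Each deployed version may be deterministic, and the log may not record which version served which event. Such a log still contains exploration, since different versions act differently on the same input. However, the exploration is hidden, and it depends on the same rewards from which we hope to learn.

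We first state the problem and our bound, and then explain what existing methods leave open.

\subsection*{The warm start problem with a logger that learns}

Let $D$ be a distribution over pairs $(x,\vec r)$, where $x$ is an input and $\vec r$ assigns a reward in $[0,1]$ to each action. For $t=1,\dots,T$:
\begin{enumerate}
\item The logger looks at the past and selects a policy $\pi_t$.
\item A fresh pair $(x_t,\vec r_t)\sim D$ is drawn, followed by an action $a_t\sim\pi_t(\cdot|x_t)$.
\item Only the event $(x_t,a_t,r_{t,a_t})$ is written to the log.
\end{enumerate}
From the log we must select a policy $h\in\cH$ of large value $V^h=\EE[r_{h(x)}]$. Write $\pi=\frac1T\sum_t\pi_t$, and let $\tilde h$ be the best member of $\cH$ with $\pi(\tilde h(x)|x)>\tau$ for all $x$.

\citet[Theorem 3.2]{SLK} treat the case where $\pi_1,\dots,\pi_T$ are fixed in advance. Given an estimate $\hat\pi$ of $\pi$, with $\reg(x)=\max_a(\pi(a|x)-\hat\pi(a|x))^2$, they find $\hat h$ such that, with probability $1-\delta$,
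\begin{equation}
\label{e:old}
V^{\tilde h}-V^{\hat h}\le\frac2\tau\left(\sqrt{\EE_x[\reg(x)]}+\sqrt{\frac{\ln(2|\cH|/\delta)}{2T}}\right).
\end{equation}
They end by asking for a natural constraint under which the logger may both adapt and use the current input.

Our constraint is that the $\pi_t$ are members, or mixtures of members, of a known finite class $\Pi$. The rule that chooses among them is arbitrary, and it may switch on every round. For example, $\Pi$ can consist of all models of a given architecture that fit in $B$ bits, so that $\ln|\Pi|\le B$. For the log of a bandit algorithm that plays policies from $\cH$, we can take $\Pi=\cH$. We prove
\begin{equation}
\label{e:new}
V^{\tilde h}-V^{\hat h}\le C\left(\frac\alpha\tau+\frac1\tau\sqrt{\frac{\ln|\Pi|}{T}}+\sqrt{\frac{\ln(4|\cH|/\delta)}{\tau T}}\right),
\end{equation}
where $C$ is universal and $\alpha$ is an approximation error that vanishes when the constraint holds.

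\subsection*{Approaches that fall short}

Several lines of work solve parts of this problem.
\begin{enumerate}
\item {\it Estimating the average policy}. The bound \eqref{e:old} pays for the error of $\hat\pi$ at first order. Section~\ref{s:lower} gives logs, with $\tau$ fixed and $|\Pi|=T^2$, on which no estimate makes \eqref{e:old} smaller than order $(\ln T/T)^{1/4}$. On those logs \eqref{e:new} has order $(\ln T/T)^{1/2}$.

\item {\it Pessimistic importance weighting}. The methods of \citet{GNP} and \citet{SAAC} achieve the last term of \eqref{e:new}, and refine it with average measures of coverage. \citet{JRYW} allow adaptive collection. These guarantees use known logging probabilities, and weighting each round by its own probability requires the logger to randomize.

\item {\it Doubly robust estimation}. A reward model can compensate for errors in $\hat\pi$ \citep{DLL}. There are versions for multiple loggers \citep{KSU}, and an asymptotic version for adaptive loggers whose average converges \citep{Kato}. The remainder is a product of two estimation errors. For arbitrary rewards one factor need not shrink, so the error of $\hat\pi$ again enters at first order.

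\item {\it Debiasing with a single model}. This is the closest statistical work. For independent, identically distributed data, \citet{KKGKR} obtain estimates that compete with a whole class of propensity models, and \citet{WS} obtain root-$T$ rates from a sparse propensity model with arbitrary outcomes. Recently \citet{GYCF} showed, for black-box classes in the partial linear model and related problems, that the stochastic error of the one learnable function need only enter through its square. The squaring we obtain is thus a known phenomenon for such data. Their estimator splits an i.i.d.\ sample into independent parts, which an adaptive log does not provide, and their optimality theory treats the analogue of $\tau$ as a constant.

\item {\it Exploration scavenging}. \citet{LSW} allow the logger to be adaptive and deterministic, provided that it ignores the input. In our terms, $\Pi$ is the set of constant policies.
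\end{enumerate}
To our knowledge, two things are new here. One is a root-$T$ guarantee, with no reward model, for loggers that are at once unknown, adaptive, deterministic and input dependent. The other is the exact minimax dependence on $\tau$, $|\Pi|$ and $|\cH|$, which appears to be new for nonadaptive logs as well.

\subsection*{Our Approach}

For each candidate $h$ we take three steps, and then we return the candidate with the best score.
\begin{enumerate}
\item Read the log in order while forecasting the reward of $h$. Keep a moving average $u_t(x)$ of the forecasts. When the logger disagrees with $h$, use this average in place of the missing reward.
\item Choose the forecasts so that their errors are uncorrelated with products of about $1/\tau$ functions of the form $1-p(h(x)|x)$, $p\in\Pi$.
\item Do this at two averaging rates, and combine the results into an approximate lower bound on $V^h$.
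\end{enumerate}

Three points need explanation.
\begin{enumerate}
\item Why are these products the right tests? A forecast error at $x$ is gradually erased by later rounds on which the logger would have agreed with $h$ at $x$. The fraction that survives is an average of such products (Theorem~\ref{t:identity} and Equation~\eqref{e:mask}).
\item Why is adaptivity harmless? The surviving fraction depends on the future, but the individual products are fixed functions. We control all averages of them at once (Lemma~\ref{l:forecast}).
\item Why two rates? A moving average started at zero underestimates. Raising its rate until this bias disappears would cost a logarithmic factor. Two rates let us cancel the bias instead (Lemma~\ref{l:estimate}).
\end{enumerate}

Several ingredients are borrowed. The second step is a form of defensive forecasting \citep{VTS}, related to online multicalibration \citep{GJNPR}, with a second-order multiplicative update in the style of \citet{CMS}. Averaging products of sampled policies is related to geometric resampling \citep{NB}. Lemma~\ref{l:tests} uses the multilevel randomization of \citet{BG}.

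Section~\ref{s:setup} defines the estimator, Section~\ref{s:theory} proves \eqref{e:new} and recovers \eqref{e:old} up to a constant, and Section~\ref{s:lower} proves the lower bounds.

\section{Formal Problem Setup and Assumptions}
\label{s:setup}

Let $\cF_t$ be the history after round $t$, including any private randomness of the logger. The policy $\pi_t$ is $\cF_{t-1}$-measurable. The pair $(x_t,\vec r_t)\sim D$ is independent of $\cF_{t-1}$, and given $\cF_{t-1}$ and this pair, $a_t$ has law $\pi_t(\cdot|x_t)$. The symbol $\EE_x$ integrates over a fresh input with the whole history held fixed.

The learner is given a finite set $\cH$ of deterministic policies, a set $\Pi$ of $M$ possibly stochastic policies, and parameters $\tau\in(0,1]$ and $\delta\in(0,1)$. A \emph{schedule} $q=(q_1,\dots,q_T)$ is a sequence of distributions on $\Pi$. We also write $q_t$ for the corresponding mixture policy. Define
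\begin{align*}
\alpha&=\max_{h\in\cH}\ \min_q\ \frac1T\sum_{t=1}^T\EE_x\bigl|\pi_t(h(x)|x)-q_t(h(x)|x)\bigr|,\\
V^h_\tau&=\EE_x\bigl[V^h(x)\,I(\pi(h(x)|x)\ge\tau)\bigr],
\end{align*}
where $V^h(x)=\EE[r_{h(x)}|x]$ and $I(\cdot)$ is the indicator. Thus $V^h_\tau$ is the value that $h$ earns on the inputs where the log covers it. Both $\alpha$ and $V^h_\tau$ may be random, and neither is known to the learner. Set
\begin{equation}
\label{e:params}
\gamma=\frac1{\tau T},\qquad L=\ln\frac{4|\cH|}{\delta},\qquad
\eps^2=\gamma^2T\ln M+\gamma L=\frac{\ln M}{\tau^2T}+\frac{L}{\tau T}.
\end{equation}
If $\eps>1/2$, any output satisfies \eqref{e:new} with $C\ge2$. We therefore assume $\eps\le1/2$, which gives $\gamma\le\eps^2\le1/4$. The letter $C$ denotes universal constants that may change from line to line.

\subsection*{Offline policy estimator}

Fix $h\in\cH$. We write $\mu(x)=V^h(x)$, and for any policy $p$ we abbreviate $p(h(x)|x)$ to $p(x)$. The averaging rate $\eta$ takes the two values $\gamma$ and $2\gamma$.

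\paragraph{Weights.} For a schedule $q$ and $0\le t\le T$, let
\[
S_t^{\eta,q}(x)=\prod_{i=t+1}^T\bigl(1-\eta q_i(x)\bigr),\qquad
w_q(x)=\psi\bigl(S_0^{\gamma,q}(x)\bigr),\qquad
\psi(s)=\begin{cases}1/(1-s),&s\le1/2,\\4s,&s\ge1/2.\end{cases}
\]
On $[0,1]$, both $\psi$ and $\psi^2$ are bounded by $16$ and have $96$-Lipschitz derivatives.

\paragraph{Masks.} A \emph{mask} is a sequence $\sigma\in(\Pi\cup\{0\})^T$, where $0$ stands for the zero function. Put $s_t^\sigma(x)=\prod_{i>t}(1-\sigma_i(x))\in[0,1]$. Let $\mathcal M(\eta,q)$ be the law with independent coordinates under which $\sigma_t$ is drawn from $q_t$ with probability $\eta$ and is $0$ otherwise. Then
\begin{equation}
\label{e:mask}
\EE_{\sigma\sim\mathcal M(\eta,q)}[s_t^\sigma(x)]=S_t^{\eta,q}(x).
\end{equation}

\paragraph{Tests.} A \emph{test} is a tuple $\omega=(\iota,g,n,\sigma^1,\dots,\sigma^{2^n},\sigma)$, made of a sign $\iota\in\{-1,1\}$, a function $g\in\{\psi,\psi^2\}$, an integer $n\ge0$, and $2^n+1$ masks. There are countably many tests. Given $x$, let $Y$ be the mean of $s_0^{\sigma^1}(x),\dots,s_0^{\sigma^{2^n}}(x)$. For $n\ge1$, let $Y'$ and $Y''$ be the means of the two halves of this list. Define
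\[
\Delta_0=g(Y),\qquad \Delta_n=g(Y)-\tfrac12\bigl(g(Y')+g(Y'')\bigr)\quad(n\ge1),\qquad \nu_n=2\cdot3^{-n-1},
\]
and
\[
\kappa^\omega(x)=\clip_{[-1/8,\,1/8]}\bigl(\iota\eps\Delta_n/\nu_n\bigr),\qquad
f_t^\omega(x)=\kappa^\omega(x)\,s_t^\sigma(x),
\]
where $\clip$ is projection onto the indicated interval.

Let $Q_\eta(\iota,g,q',q)$ be the following law on tests with given $\iota$ and $g$. Draw $n$ with probability $\nu_n$, and then draw $\sigma^1,\dots,\sigma^{2^n}\sim\mathcal M(\gamma,q')$ and $\sigma\sim\mathcal M(\eta,q)$ independently. The \emph{prior} $P_\eta$ is obtained by choosing $\iota$ and $g$ uniformly and taking every $q_t$ and $q'_t$ uniform on $\Pi$.

\paragraph{Forecasts.} For each rate $\eta$, start from $u_0=0$ and $\rho_0=P_\eta$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $A_t(x)=\sum_\omega\rho_{t-1}(\omega)f_t^\omega(x)$ and $B_t(x)=\sum_\omega\rho_{t-1}(\omega)f_t^\omega(x)^2$. With $0/0=0$, define the functions
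\[
b_t=\clip_{[0,1]}\Bigl(u_{t-1}+\frac{A_t}{2B_t}\Bigr),\qquad u_t=(1-\eta)u_{t-1}+\eta b_t .
\]
\item Read event $t$. Set $y_t=r_{t,a_t}$ if $a_t=h(x_t)$, and $y_t=u_{t-1}(x_t)$ otherwise.
\item With $\xi_t=y_t-b_t(x_t)$ and $d_t=b_t(x_t)-u_{t-1}(x_t)$, update
\[
\rho_t(\omega)=\rho_{t-1}(\omega)\,\Gamma_t^\omega,\qquad
\Gamma_t^\omega=1+\xi_tf_t^\omega(x_t)\bigl(1-2d_tf_t^\omega(x_t)\bigr).
\]
\end{enumerate}
The functions $b_t$ and $u_t$ are $\cF_{t-1}$-measurable and take values in $[0,1]$. Also $|\Gamma_t^\omega-1|\le5/32$, so the weights $\rho_t$ remain positive and summable.

\paragraph{The estimate.} For a function $w$, the run at rate $\eta$ yields
\[
U_\eta(w)=\eta\sum_{t=1}^T(1-\eta)^{T-t}\,b_t(x_t)\,w(x_t).
\]
Our estimator is
\begin{equation}
\label{e:est}
\hat V^h=\max_q\ \Bigl\{2U_\gamma(w_q)-2U_\gamma(w_q^2)+U_{2\gamma}(w_q^2)\Bigr\}.
\end{equation}
The maximum exists because the objective is continuous on the compact set of schedules. The estimator uses only the log, $\cH$, $\Pi$, $\tau$ and $\delta$.

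\section{Theoretical Results}
\label{s:theory}

We analyze the evaluation of one policy in Section~\ref{s:eval} and the choice among policies in Section~\ref{s:opt}. The main result is Theorem~\ref{t:opt}.

Everything rests on an exact description of the moving average. Fix $h$ and $\eta$. The conditional mean of the forecast error $\xi_t$, given $\cF_{t-1}$ and $x_t=x$, is
\[
m_t(x)=\pi_t(x)\bigl(\mu(x)-u_{t-1}(x)\bigr)-\bigl(b_t(x)-u_{t-1}(x)\bigr).
\]

\begin{theorem}
\label{t:identity}
For every history and every schedule $q$, writing $S_t=S_t^{\eta,q}$, the following hold at every input:
\begin{align}
\mu(1-S_0)-u_T&=\eta\sum_{t=1}^Tm_tS_t-\eta\sum_{t=1}^T(\pi_t-q_t)(\mu-u_{t-1})S_t,\label{e:identity}\\
\eta\sum_{t=1}^Tq_tS_t&=1-S_0\le1.\label{e:mass}
\end{align}
\end{theorem}

Since the identities hold for every history, $q$ may be chosen after the log is complete.

\begin{proof}
Let $v_t=\mu-u_t$. The update of $u_t$ gives $\eta m_t=\eta\pi_tv_{t-1}+v_t-v_{t-1}$. Because $S_{t-1}=(1-\eta q_t)S_t$,
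\[
v_tS_t-v_{t-1}S_{t-1}=(v_t-v_{t-1}+\eta q_tv_{t-1})S_t=\eta m_tS_t-\eta(\pi_t-q_t)v_{t-1}S_t .
\]
Sum over $t$ and use $v_0=\mu$ and $S_T=1$ to get \eqref{e:identity}. Summing $S_t-S_{t-1}=\eta q_tS_t$ gives \eqref{e:mass}.
\end{proof}

\subsection{Policy Estimation}
\label{s:eval}

We measure the mismatch between a schedule and the actual logger by
\[
\err_q(x)=\gamma\sum_{t=1}^T|\pi_t(x)-q_t(x)|\,S_t^{\gamma,q}(x).
\]
Since $S_t^{2\gamma,q}\le S_t^{\gamma,q}$, for both rates we have
\begin{equation}
\label{e:err}
\eta\sum_t|\pi_t-q_t|S_t^{\eta,q}\le2\err_q,\qquad
\eta\sum_t\pi_tS_t^{\eta,q}\le1+2\err_q,
\end{equation}
where the second inequality uses \eqref{e:mass}. We will also use the Donsker--Varadhan inequality: for distributions $P,Q$ and a bounded function $G$,
\begin{equation}
\label{e:dv}
\EE_Q[G]\le\KL(Q\|P)+\ln\EE_P[e^G].
\end{equation}

The first lemma controls the forecast errors. Its variance term carries the factor $\pi_t$, so rounds with a missing reward contribute nothing to it. This is what produces the sharp dependence on $\tau$.

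\begin{lemma}
\label{l:forecast}
Fix $h$ and $\eta$. With probability at least $1-e^{-L}$, every distribution $Q$ on tests satisfies
\[
\EE_{\omega\sim Q}\sum_{t=1}^T\EE_x\bigl[m_tf_t^\omega-2\pi_t(f_t^\omega)^2\bigr]\le2\KL(Q\|P_\eta)+L .
\]
\end{lemma}

\begin{proof}
First, the total weight never grows. Evaluate all functions at $x_t$. If $B_t=0$, then every $f_t^\omega$ vanishes and the weights do not change. Otherwise
\[
\sum_\omega\rho_t(\omega)-\sum_\omega\rho_{t-1}(\omega)=\xi_t(A_t-2d_tB_t)
=2B_t\,(y_t-b_t)\Bigl(u_{t-1}+\frac{A_t}{2B_t}-b_t\Bigr)\le0,
\]
because $b_t$ is the projection of $u_{t-1}+A_t/(2B_t)$ onto $[0,1]$ and $y_t\in[0,1]$. So for every history,
\begin{equation}
\label{e:total}
\EE_{\omega\sim P_\eta}\prod_t\Gamma_t^\omega\le1 .
\end{equation}

Second, fix $\omega$, and write $f=f_t^\omega(x_t)$ and $z=\Gamma_t^\omega-1$. We have $|z|\le\frac54|\xi_tf|\le\frac5{32}$, so $z^2/(1+z)\le2\xi_t^2f^2$. Therefore
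\[
1-\frac1{\Gamma_t^\omega}=z-\frac{z^2}{1+z}\ge\xi_tf-2f^2\xi_t(d_t+\xi_t)\ge\xi_tf-2f^2I(a_t=h(x_t)).
\]
The last step holds because $d_t+\xi_t=y_t-u_{t-1}(x_t)$ is zero when $a_t\ne h(x_t)$, and both it and $\xi_t$ lie in $[-1,1]$.

Let $G_t^\omega=\EE_x[m_tf_t^\omega-2\pi_t(f_t^\omega)^2]$, which is $\cF_{t-1}$-measurable, and let $G^\omega=\sum_tG_t^\omega$. The last display gives
\[
\EE[1/\Gamma_t^\omega\mid\cF_{t-1}]\le1-G_t^\omega\le e^{-G_t^\omega}.
\]
Hence $e^{G^\omega}/\prod_t\Gamma_t^\omega$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-L}$ its average over $\omega\sim P_\eta$ is at most $e^L$. On this event, \eqref{e:total} and the Cauchy--Schwarz inequality give $\EE_{P_\eta}[e^{G^\omega/2}]\le e^{L/2}$. Now apply \eqref{e:dv} to $G^\omega/2$.
\end{proof}

Next, each weight in \eqref{e:est} is nearly an average of tests, under a law close to the prior.

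\begin{lemma}
\label{l:tests}
Let $Q=Q_\eta(\iota,g,q',q)$, $w=g(S_0^{\gamma,q'})$ and $\bar\kappa=\EE_Q[\kappa^\omega]$. At every input,
\[
\EE_Q[(\kappa^\omega)^2]\le C\eps^2,\qquad|\bar\kappa-\iota\eps w|\le C\eps^2 .
\]
Moreover $\eta\,(2\KL(Q\|P_\eta)+L)\le16\eps^2$.
\end{lemma}

\begin{proof}
Fix $x$, and let $\EE_n$ denote expectation under $Q$ given $n$. For $n\ge1$, Taylor expansion about $Y=(Y'+Y'')/2$ gives $|\Delta_n|\le12(Y'-Y'')^2$. The difference $Y'-Y''$ is the mean of $2^{n-1}$ independent centered variables in $[-1,1]$, so its fourth moment is at most $3\cdot4^{1-n}$. Together with $|\Delta_0|\le16$, this shows $\EE_n[\Delta_n^2]\le C4^{-n}$. Thus $\phi=\Delta_n/\nu_n$ satisfies
\[
\EE_Q[\phi^2]=\sum_n\EE_n[\Delta_n^2]/\nu_n\le C\sum_n(3/4)^n\le C .
\]
The series $\EE_Q[\phi]=\sum_n\EE_n[\Delta_n]$ telescopes to $\lim_n\EE_n[g(Y)]$. This limit is $w(x)$, by \eqref{e:mask} and the law of large numbers. Clipping a number $z$ to $[-1/8,1/8]$ does not increase $|z|$, and moves it by $(|z|-1/8)_+\le2z^2$. Taking $z=\iota\eps\phi$ proves the first two claims.

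The divergence of $\mathcal M(\eta,q)$ from its version with a uniform schedule is at most $\eta T\ln M$. Since $\sum_n\nu_n2^n=2$, the chain rule gives
\[
\KL(Q\|P_\eta)\le\ln4+2\gamma T\ln M+\eta T\ln M\le L+4\gamma T\ln M .
\]
The last claim follows from $\eta\le2\gamma$ and \eqref{e:params}.
\end{proof}

We can now identify what $U_\eta(w)$ estimates.

\begin{lemma}
\label{l:moments}
Fix $h$ and $\eta$. With probability at least $1-2e^{-L}$, for all schedules $q,q'$ and both choices of $w\in\{w_{q'},w_{q'}^2\}$,
\[
\bigl|U_\eta(w)-\EE_x[w\,\mu\,(1-S_0^{\eta,q})]\bigr|\le C\bigl(\eps+\EE_x[\err_q]\bigr).
\]
\end{lemma}

\begin{proof}
We compare both quantities with $\EE_x[wu_T]$. Take $Q$ and $\bar\kappa$ as in Lemma~\ref{l:tests}, with $g$ matching $w$ and with either sign $\iota$. Write $S_t=S_t^{\eta,q}$.

Under $Q$, the mask $\sigma$ is independent of $\kappa^\omega$. By \eqref{e:mask} and $(s_t^\sigma)^2\le s_t^\sigma$,
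\[
\EE_Q[f_t^\omega]=\bar\kappa S_t,\qquad\EE_Q[(f_t^\omega)^2]\le C\eps^2S_t .
\]
On the event of Lemma~\ref{l:forecast}, it follows from \eqref{e:err} that
\[
\EE_x\Bigl[\bar\kappa\,\eta\sum_tm_tS_t\Bigr]\le C\eps^2\,\EE_x\Bigl[\eta\sum_t\pi_tS_t\Bigr]+16\eps^2\le C\eps^2\bigl(1+\EE_x[\err_q]\bigr).
\]
Multiply \eqref{e:identity} by $\bar\kappa$ and integrate. Using $|\bar\kappa|\le C\eps$ and \eqref{e:err} for its last term, we get
\[
\EE_x\bigl[\bar\kappa\,(\mu(1-S_0)-u_T)\bigr]\le C\eps^2+C\eps\,\EE_x[\err_q].
\]
Since $|\mu(1-S_0)-u_T|\le1$, replacing $\bar\kappa$ by $\iota\eps w$ costs at most $C\eps^2$. Dividing by $\eps$ and using both signs,
\begin{equation}
\label{e:half}
\bigl|\EE_x[w\,\mu(1-S_0)]-\EE_x[wu_T]\bigr|\le C\bigl(\eps+\EE_x[\err_q]\bigr).
\end{equation}

For the other comparison, let $c_t=(1-\eta)^{T-t}$, so that $u_T=\eta\sum_tc_tb_t$ and $\eta\sum_tc_t\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every test satisfies
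\[
\EE\bigl[e^{c_tb_t(x_t)\kappa^\omega(x_t)}\mid\cF_{t-1}\bigr]\le\exp\bigl(c_t\EE_x[b_t\kappa^\omega+(\kappa^\omega)^2]\bigr).
\]
Apply this for $t=1,\dots,T$, average over $P_\eta$, and use Markov's inequality and \eqref{e:dv}. With probability at least $1-e^{-L}$, for all $Q$ at once,
\[
\EE_Q\sum_tc_t\Bigl(b_t(x_t)\kappa^\omega(x_t)-\EE_x[b_t\kappa^\omega]-\EE_x[(\kappa^\omega)^2]\Bigr)\le\KL(Q\|P_\eta)+L .
\]
Multiplying by $\eta$ and applying Lemma~\ref{l:tests} gives $\iota\eps\,(U_\eta(w)-\EE_x[wu_T])\le C\eps^2$. Hence $|U_\eta(w)-\EE_x[wu_T]|\le C\eps$, which together with \eqref{e:half} proves the lemma.
\end{proof}

Let $\chi(s)=1-\bigl(1-(1-s)\psi(s)\bigr)^2=1-(2s-1)_+^4$. On $[0,1]$ this function is nonnegative and $8$-Lipschitz, and it equals $1$ on $[0,1/2]$.

\begin{lemma}
\label{l:estimate}
With probability at least $1-\delta$, for all $h\in\cH$ and all schedules $q$,
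\[
\EE_x\bigl[\mu\,\chi(S_0^{\gamma,q})\bigr]-C\bigl(\eps+\EE_x[\err_q]\bigr)\ \le\ \hat V^h\ \le\ V^h+C\bigl(\eps+\EE_x[\err_q]\bigr).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{l:moments} holds for both rates and all $h$, except with probability $4|\cH|e^{-L}=\delta$. For numbers $z_t,z_t'\in[0,1]$, changing one factor at a time shows
\begin{equation}
\label{e:product}
\Bigl|\prod_tz_t-\prod_tz'_t\Bigr|\le\sum_t|z_t-z'_t|\prod_{i>t}z_i .
\end{equation}
Write $S=S_0^{\gamma,q}$. With $z_t=(1-\gamma q_t)^2$ and $z'_t=1-2\gamma q_t$, Equations~\eqref{e:product} and \eqref{e:mass} give
\[
|S^2-S_0^{2\gamma,q}|\le\gamma^2\sum_tq_tS_t^{\gamma,q}\le\gamma\le\eps .
\]
So for any schedule $q'$, with $w=w_{q'}$, the objective of \eqref{e:est} at $q'$ is within $C(\eps+\EE_x[\err_q])$ of
\[
\EE_x\Bigl[\mu\bigl(2w(1-S)-2w^2(1-S)+w^2(1-S^2)\bigr)\Bigr]
=\EE_x\Bigl[\mu\Bigl(1-\bigl(1-w(1-S)\bigr)^2\Bigr)\Bigr].
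\]
The right side is at most $V^h$ for every $q'$, and it equals $\EE_x[\mu\chi(S)]$ for $q'=q$.
\end{proof}

Note that the maximizing schedule need not resemble the true one. A wrong schedule can only lower the quantity being estimated.

\subsection{Policy Optimization}
\label{s:opt}

The upper bound in Lemma~\ref{l:estimate} needs no coverage. We may therefore maximize over all of $\cH$ without knowing which policies the log supports.

\begin{theorem}
\label{t:opt}
Let $D$ be any contextual bandit problem, and let $\pi_1,\dots,\pi_T$ be any adaptively chosen logging policies. Let $\hat h\in\argmax_{h\in\cH}\hat V^h$. With probability at least $1-\delta$,
\begin{equation}
\label{e:sandwich}
V^h_\tau-C(\eps+\alpha/\tau)\le\hat V^h\le V^h+C(\eps+\alpha/\tau)\qquad\text{for all }h\in\cH,
\end{equation}
and
\begin{equation}
\label{e:main}
V^{\hat h}\ \ge\ \max_{h\in\cH}V^h_\tau-C\left(\frac\alpha\tau+\frac1\tau\sqrt{\frac{\ln|\Pi|}{T}}+\sqrt{\frac{\ln(4|\cH|/\delta)}{\tau T}}\right).
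\end{equation}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{l:estimate}. Given $h$, choose the schedule $q$ that attains the minimum in the definition of $\alpha$. Then $\EE_x[\err_q]\le\gamma T\alpha=\alpha/\tau$, which gives the upper bound in \eqref{e:sandwich}.

Let $S^*=\prod_t(1-\gamma\pi_t)$. Wherever $\pi(x)\ge\tau$, we have $S^*(x)\le e^{-\pi(x)/\tau}<1/2$. Also $|S_0^{\gamma,q}-S^*|\le\err_q$ by \eqref{e:product}. Hence
\[
\chi(S_0^{\gamma,q})\ge\chi(S^*)-8\err_q\ge I(\pi\ge\tau)-8\err_q,
\]
which gives the lower bound in \eqref{e:sandwich}. Finally, for every $h$,
\[
V^{\hat h}\ge\hat V^{\hat h}-C(\eps+\alpha/\tau)\ge\hat V^h-C(\eps+\alpha/\tau)\ge V^h_\tau-2C(\eps+\alpha/\tau).
\]
Substituting \eqref{e:params} proves \eqref{e:main}.
\end{proof}

Since $V^{\tilde h}_\tau=V^{\tilde h}$, this proves \eqref{e:new}. The theorem also competes with policies that are only partly covered, losing just their value on the uncovered inputs.

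When the logging policies are fixed in advance, it is enough for $\Pi$ to approximate their average. Let
\[
\bar\alpha=\max_{h\in\cH}\ \min_{p}\ \EE_x\bigl|\pi(h(x)|x)-p(h(x)|x)\bigr|,
\]
where $p$ ranges over mixtures of $\Pi$.

\begin{corollary}
\label{c:fixed}
Suppose $\pi_1,\dots,\pi_T$ are fixed in advance. Sample $T'=\lceil T/2\rceil$ events without replacement, and run the method on them in the order drawn, with confidence parameter $\delta/2$. With probability at least $1-\delta$, \eqref{e:main} holds with $\bar\alpha$ in place of $\alpha$.
\end{corollary}

\begin{proof}
In this proof $\gamma$, $L$ and $\eps$ are computed from $T'$ and $\delta/2$. This changes $\eps$ by a factor of at most $2$, and we may again assume $\eps\le1/2$. The policy $\pi$ remains the average of all $T$ original policies.

Include the indices drawn so far in the history. The sampled log then follows the protocol of Section~\ref{s:setup}, and its $t$th logging policy $\pi'_t$ is the average of the $N=T-t+1\ge T'$ policies not yet drawn. These form a uniformly random subset.

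Fix $h$. By \citet[Theorem 4]{Hoeffding}, the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation with replacement. So for every $x$,
\[
\EE\exp\bigl(\pm\eps N(\pi'_t(x)-\pi(x))\bigr)\le\exp\bigl(\eps^2N\pi(x)\bigr).
\]
Thus $R_t=(|\pi'_t-\pi|-\eps\pi)_+$ satisfies $\EE\exp(\eps T'R_t(x))\le3$. Jensen's inequality, applied to the average over $t$ and $x$, gives $\EE\exp(\eps\sum_t\EE_x[R_t])\le3$. Therefore, except with probability $3|\cH|e^{-L}\le\delta/2$, every $h$ satisfies
\[
\gamma\sum_t\EE_x[R_t]\le\gamma L/\eps\le\eps .
\]

Let $p$ attain the minimum for $h$ in $\bar\alpha$, and let $q$ be the constant schedule $p$. Since $|\pi'_t-p|\le2|\pi-p|+\eps p+R_t$, Equation~\eqref{e:mass} yields $\EE_x[\err_q]\le2\bar\alpha/\tau+2\eps$ for the sampled log. Also $|(1-\gamma p)^{T'}-(1-\gamma\pi)^{T'}|\le|\pi-p|/\tau$, so
\[
\chi(S_0^{\gamma,q})\ge I(\pi\ge\tau)-8|\pi-p|/\tau .
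\]
Lemma~\ref{l:estimate} now gives \eqref{e:sandwich} with $\bar\alpha$, and \eqref{e:main} follows as before.
\end{proof}

Take $\Pi=\{\hat\pi\}$. Then $\ln|\Pi|=0$ and $\bar\alpha\le\sqrt{\EE_x[\reg(x)]}$, so the corollary recovers \eqref{e:old} up to a constant factor, with $1/\sqrt\tau$ in place of $1/\tau$ in the sampling term.

\section{Lower Bounds}
\label{s:lower}

We now show that each term of \eqref{e:main} is needed. By regret we mean $\max_{h\in\cH}V^h-V^{\hat h}$, where $\hat h\in\cH$ is the learner's output. Call an instance \emph{admissible} if it has two actions, its logging policies are fixed in advance, and $\pi(a|x)\ge\tau$ for all $x$ and $a$.

\begin{theorem}
\label{t:lower}
There is a universal $c>0$ with the following property. Let $\tau\le1/8$ and $\tau T\ge64$. In each case below, there are classes $\cH$ and $\Pi$ such that every learner, possibly randomized, suffers at least the stated regret with probability at least $1/8$ on some admissible instance.
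\begin{enumerate}
\item[(a)] For any $M\ge T^2$: $|\cH|=2$, the class $\Pi$ consists of at most $M$ deterministic policies, every $\pi_t$ is in $\Pi$, and the regret is $c\min\{1,\tau^{-1}\sqrt{(\ln M)/T}\}$.
\item[(b)] For any integer $d\ge1$: $|\cH|=2^d$, the class $\Pi$ consists of the two constant policies, every $\pi_t$ is in $\Pi$, and the regret is $c\min\{1,\sqrt{d/(\tau T)}\}$.
\item[(c)] For any $\alpha_0\in(0,\tau]$: $|\cH|=2$, $|\Pi|=1$, $\alpha=\alpha_0$, and the regret is $c\alpha_0/\tau$.
\end{enumerate}
\end{theorem}

Part (a) is the substantial one. It perturbs the propensity and the reward together, as in \citet{RTLV}, and hides the perturbation by the second moment method of sparse detection \citep{ITV}. Part (b) is a standard Assouad argument, and part (c) follows the idea of \citet{RR}.

\begin{proof}
\emph{(a)} Let $\cH$ consist of the two constant policies. Put
\[
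\beta=4\tau\le\tfrac12,\qquad m=\Bigl\lceil\max\bigl\{1/\beta,\sqrt{T/\ln M}\bigr\}\Bigr\rceil,\qquad N=\lfloor(M-2)/m\rfloor .
\]
We have $T\ge512$ and $m\le T$, so $mN\ge M/2$. An input is an $m\times N$ array of independent Bernoulli$(\beta)$ bits. The class $\Pi$ contains the two constant policies and, for each cell, the policy that takes action $1$ exactly when that cell's bit is $1$.

We draw an instance at random, by one of two equally likely recipes.
\begin{itemize}
\item \emph{Null.} Independently for each $t$, the policy $\pi_t$ is the constant $1$ with probability $\beta$, and otherwise the constant $2$. Put $p(x)=\beta$.
\item \emph{Alternative.} Draw $J$ uniformly from $\{1,\dots,N\}^m$. Independently for each $t$, the policy $\pi_t$ is the constant $1$ with probability $\beta/2$, the constant $2$ with probability $(1-\beta)/2$, and the policy of cell $(i,J_i)$ with probability $1/(2m)$ for each $i$. Put $p(x)=p_J(x)=\frac\beta2+\frac1{2m}\sum_ix_{i,J_i}$.
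\end{itemize}
In both recipes, action $1$ has a Bernoulli reward with mean $\tau/p(x)\le1/2$.

Under the null, action $1$ has value $1/4$. Under the alternative, write $p_J=\beta(1+W)$. Then $W\ge-1/2$ and $\EE[W]=0$, and since $\beta m\ge1$,
\[
\EE[W^2]=\frac{1-\beta}{4\beta m}\ge\frac1{8\beta m},\qquad
\EE[W^3]=\frac{1-2\beta}{2\beta m}\,\EE[W^2]\le\frac12\EE[W^2].
\]
Action $1$ has value $\frac14\EE[1/(1+W)]=\frac14+G$, where $G$ does not depend on $J$. By the Cauchy--Schwarz inequality,
\[
G=\frac14\,\EE\Bigl[\frac{W^2}{1+W}\Bigr]\ge\frac{\EE[W^2]^2}{4\,\EE[W^2(1+W)]}\ge\frac1{48\beta m}.
\]
Give action $2$ the constant reward $\frac14+\frac G2$ in both recipes. The better action now identifies the recipe, and a wrong choice costs $G/2$. By the choice of $m$, this has the order claimed.

It remains to show that the recipes are hard to distinguish. Average over the choice of the $\pi_t$. Under the null, or under the alternative given $J$, the events are i.i.d. Given $x$, the three outcomes (action $1$ with reward $1$, action $1$ with reward $0$, and action $2$) have probabilities $\tau$, $p(x)-\tau$ and $1-p(x)$. Let $\ell_J$ be the likelihood ratio of one event against the null, and let $K=|\{i:J_i=J'_i\}|$. Under the null,
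\[
\EE[\ell_J\ell_{J'}]=1+\frac{K\beta(1-\beta)}{4m^2}\Bigl(\frac4{3\beta}+\frac1{1-\beta}\Bigr)\le1+\frac K{3m^2}.
\]
For independent $J$ and $J'$, the count $K$ is Binomial$(m,1/N)$. Put $\theta=T/(3m^2)\le\frac13\ln M$. The second moment of the likelihood ratio of the whole log is at most
\[
\EE[e^{\theta K}]\le\exp\Bigl(\frac mN\theta e^\theta\Bigr)\le\exp\Bigl(\frac{TM^{1/3}}{3mN}\Bigr)\le\exp\Bigl(\frac23T^{-1/3}\Bigr)\le e^{1/12}.
\]
The total variation distance between the two laws of the log is therefore at most $\frac12\sqrt{e^{1/12}-1}<0.15$. Every learner errs with probability greater than $0.4$.

In both recipes, each constant policy is drawn with probability at least $2\tau$ per round. By Chernoff's bound, both are drawn at least $\tau T$ times except with probability $2e^{-\tau T/4}\le2e^{-16}$, and then the instance is admissible. So with probability at least $1/3$, the instance is admissible and the learner errs. Conditioning on the instance, some admissible instance has error probability at least $1/3$.

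\emph{(b)} Let $x$ be uniform on $\{1,\dots,d\}$, and let $\cH$ contain all deterministic policies. The logger takes action $1$ for $n=\lceil\tau T\rceil$ rounds and action $2$ afterward. Action $2$ pays $1/2$. Action $1$ has a Bernoulli reward with mean $1/2+\lambda s_x$, where the $s_x$ are independent uniform signs and $\lambda=\frac18\min\{1,\sqrt{d/n}\}$.

Two sign vectors that differ in one place give logs at divergence at most $16\lambda^2n/d\le1/4$. By Pinsker's inequality, the learner chooses wrongly at each $x$ with probability at least $1/4$. The regret lies in $[0,\lambda]$ and has mean at least $\lambda/4$, so it is at least $\lambda/8$ with probability at least $1/8$. The same then holds for some fixed sign vector.

\emph{(c)} Let $x$ be uniform on $\{1,\dots,N\}$, and let $\cH$ consist of the constant policies. Draw independent uniform signs $\iota,s_1,\dots,s_N$. On every round let $\pi_t(1|x)=2\tau+\alpha_0s_x$, while the only member of $\Pi$ takes action $1$ with probability $2\tau$. Action $2$ pays $1/2$, and action $1$ has a Bernoulli reward with mean
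\[
\frac12+\iota\Bigl(\frac{s_x}4-\frac{\alpha_0}{8\tau}\Bigr).
\]
Averaged over $s_x$, the three outcomes at $x$ have probabilities $\tau$, $\tau$ and $1-2\tau$, for either value of $\iota$. So the log is independent of $\iota$ given that no input repeats. As $N\to\infty$, the probability of a repeat vanishes, and the value of action $1$ converges in probability to $1/2-\iota\alpha_0/(8\tau)$. For large $N$, the regret is thus at least $\alpha_0/(16\tau)$ with probability at least $1/3$, and the same holds for some fixed choice of signs.
\end{proof}

The largest of three terms is at least a third of their sum. Hence, in the range of Theorem~\ref{t:lower} and for fixed $\delta<1/8$, the error term of \eqref{e:main}, capped at $1$, is the minimax regret up to a constant. Here the worst case is taken over classes of at most the given sizes, with $M\ge T^2$ and $|\cH|\ge2$.

Part (a) also justifies the comparison with \eqref{e:old} made in Section~\ref{s:problem}. Fix $\tau$, take $M=T^2$, and let $T$ grow. The two recipes satisfy $\EE_x[(p_J-\beta)^2]\ge\beta/(8m)$. The realized average $\pi(1|\cdot)$ has expected squared distance at most $\beta/T=o(\beta/m)$ from $p$. An estimate with $\EE_x[\reg(x)]=o(\beta/m)$ in probability would therefore distinguish the recipes, which is impossible. So the first term of \eqref{e:old} cannot be made smaller than order $m^{-1/2}\asymp(\ln T/T)^{1/4}$.

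\section{Conclusion}
\label{s:conclusion}

We determined the minimax regret for learning from implicit exploration when the logging policies come from a large known class. Adaptivity of the logger costs only a constant factor, since the upper bound allows it and the lower bounds do not use it. Failing to record the logging policies has a real cost. To reach a fixed accuracy, each bit of description of the target policy requires on the order of $1/\tau$ events, while each bit of description of a logging policy requires on the order of $1/\tau^2$.

The results are statistical. Our estimator sums over a very large family of tests and solves a nonconvex maximization, and we have neither optimized its constants nor tested it on data. It remains open whether the same guarantee can be obtained with polynomially many calls to an optimization oracle for $\Pi$ and $\cH$. The upper bound holds for every size of $\Pi$, but we have matched its $\ln|\Pi|$ term only for $|\Pi|\ge T^2$, and smaller classes may allow faster learning.

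\end{document}
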